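\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}

\newtheorem{Ass}{Assumptions}
\newtheorem{Pro}{Problem}[section]
\newtheorem{Def}{Definition}[section]
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{Rem}{Remark}

\begin{document}
\title{A Direct Approach to Finite Horizon Impulse Control of Stochastic
Functional Differential Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of J\"onsson and Perninge on finite
horizon impulse control of path-dependent equations driven by Brownian
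motion. The setting is theirs: Lipschitz data, integral Lipschitz bounds on
the coefficients, a compact set of impulses that cannot enlarge a large
state, and positive intervention costs bounded away from zero. There is then
a unique uniformly integrable verification family, and it yields an optimal
control. We define the family directly as the value of the problem and deduce
its pathwise continuity from uniform continuity of its mean. The proof needs
only second moments, and uses neither an iteration of Snell envelopes nor
Kolmogorov's criterion.
\end{abstract}

\section{Introduction}
In an impulse control problem a system is left to itself except at stopping
times $\tau_1\le\tau_2\le\dots$, at which the controller moves it by impulses
$\xi_1,\xi_2,\dots$ from a compact set $U\subset\R^m$. The control
$\nu=(\tau_i,\xi_i)_{i\ge1}$ produces a state which jumps from $x$ to
$\Gamma(x,\xi_i)$ at time $\tau_i$ and otherwise follows
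\begin{equation}\label{sde}
dX_t=a(t,X)\,dt+b(t,X)\,dB_t .
\end{equation}
Here $a$ and $b$ may be random and may depend on the whole past of $X$. The
controller earns a running reward $f$ until time $T$, pays $\ell$ for each
impulse, and wants to maximise the expected balance $J(\nu)$. Two questions
come first.
\begin{itemize}
\item Is the supremum of $J$ attained?
\item Can a maximiser be read off from the value of the problem?
\end{itemize}
J\"onsson and Perninge \cite{JP} answered both by means of a
\emph{verification family}. This consists of one value process $Y^\nu$ for
each history $\nu$ of interventions, the processes being linked by Bellman's
principle. The hard step is to show that $Y_t^{\nu\circ(t,u)}$, the value just
after a further impulse $u$ at time $t$, is almost surely continuous in
$(t,u)$. Our purpose is to make this step short.

\subsection{A brief summary of earlier approaches}
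Markovian problems are usually treated through quasi-variational
inequalities \cite{BL}. Without the Markov property one works with systems of
Snell envelopes. Djehiche, Hamad\`ene and Popier \cite{DHP} solved optimal
switching problems in this way, by allowing at most $k$ interventions and
letting $k\to\infty$. Djehiche, Hamad\`ene and Hdhiri \cite{DHH} did the same
for finitely many possible impulses added to an uncontrolled process.
Envelopes indexed by the history of interventions were used for switching in
\cite{P1}, and for the present problem in \cite{JP}.

The proof in \cite{JP} builds approximations $Y^{\nu,k}$ by induction on $k$.
At each level it constructs optimal controls and applies Kolmogorov's
criterion, which calls for moment estimates of an order growing with $m$. It
then shows that the approximations converge almost surely, uniformly in
$(t,u)$.

Perninge's work on more general problems also goes through approximating
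families. In \cite{P2}, regularity of the values with at most $k$
interventions is a hypothesis of an abstract theorem and is checked afterwards
for functional equations. The robust problem in \cite{P3} is solved by Picard
iteration, with continuity in $(t,u)$ again the main obstacle. In \cite{P4}
the value is defined directly, as it is here, but the rewards are bounded and
uniformly continuous in $\omega$, and Bellman's principle is first proved for
truncated problems.

\subsection{Our contribution and approach}
We reprove the verification theorem and the existence theorem of
\cite[Theorems 4.1 and 5.1]{JP}, under Assumptions \ref{A1} and \ref{A2}
below, which cover those used there. The statements in \cite{JP} need two
clarifications. Uniqueness holds among uniformly integrable families. Also,
the recursion for $Y^\nu$ concerns interventions made after $\nu$ is finished,
and $Y^\nu$ becomes a supermartingale once the reward already earned is added.
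Remark \ref{reading} shows by example that these points cannot be avoided.

We define $Y^\nu$ as an essential supremum over all continuations of $\nu$.
Bellman's principle is then immediate, and continuity follows from two
observations.
\begin{enumerate}
\item The \emph{expected} value after a random intervention $(\tau,\xi)$ is
uniformly continuous in $(\tau,\xi)$. This compares two real numbers and needs
only a mean square estimate of the state.
\item In a Brownian filtration, this already gives a version that is
\emph{pathwise} continuous in $(t,u)$ (Lemma \ref{agg}). The reason is that a
random intervention can be placed wherever an approximation is worst, so
errors that are small in mean at all interventions are uniformly small in
probability.
\end{enumerate}
No rate of continuity is needed in the second step. This removes the high
moments and Kolmogorov's criterion, and it lets us treat the full problem at
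once. The families $Y^{\nu,k}$, their optimal controls and their convergence
all disappear.

Several ingredients are borrowed. Treating a control problem through directed
families of conditional rewards is classical \cite{EK}. So is the
representation of variables indexed by stopping times by a process \cite{DL},
and the testing of path regularity by expectations along stopping times
\cite[Chapter VI]{DM}. Uniform continuity in expectation is used for multiple
stopping in \cite{KQR}. Lemma \ref{agg} belongs to this circle of ideas,
although we know of no earlier statement of it. Lemma \ref{mom} adapts an
argument of \cite{JP}, the proof of Theorem \ref{ver} follows \cite{DHP,JP},
and the truncation inequality \eqref{trunc} has counterparts in \cite{JP,P4}.
Apart from textbook facts, everything we use is proved below.

Section 2 sets up the problem and Section 3 gives two estimates for the state.
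Section 4 proves the verification theorem. The new argument is in Section 5,
and Section 6 specialises the result to delay equations.

\section{Formulation, Assumptions and Auxiliary results}
Let $B$ be a $d$-dimensional Brownian motion on a complete probability space
$(\Omega,\cF,\mathbb P)$, with augmented filtration $\{\cF_t\}$. Fix
$T\in(0,\infty)$, $x_0\in\R^n$ and a non-empty compact set $U\subset\R^m$. We
write $\cT_\theta$ for the stopping times with values in $[\theta,T]$,
$\mathcal D$ for the c\`adl\`ag paths in $\R^n$, and
$\|\phi\|_t=\sup_{s\le t}|\phi_s|$. Relations between random variables hold
almost surely. Constants $C$ depend only on the data, and constants $C_k$ also
on $k$.

An \emph{intervention} is a pair $\alpha=(\tau,\xi)$, where $\tau\in\cT_0$ and
$\xi$ is $\cF_\tau$-measurable with values in $U$. Those with $\tau\ge\theta$
form the set $\cI_\theta$. Two interventions are \emph{$\delta$-close} if
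$|\tau-\tau'|\le\delta$ and $|\xi-\xi'|\le\delta$. On $\{\tau=T\}$ an
intervention is \emph{void}: it has no effect and no cost.

The set $\cA$ of admissible controls consists of the sequences
$\nu=(\tau_i,\xi_i)_{i\ge1}$ of interventions with $\tau_i\uparrow T$. Put
$N(\nu)=\#\{i:\tau_i<T\}$ and
\[
\cA_f=\{\nu\in\cA:N(\nu)<\infty\},\qquad
\cA_f(\theta)=\{\nu\in\cA_f:\tau_1\ge\theta\}.
\]
Finite lists are regarded as controls by appending void interventions. The
empty list is $\emptyset$, and $[\nu]_k$ lists the first $k$ terms of $\nu$.

\begin{Def}
For $\nu\in\cA_f$, let $\sigma_\nu$ be the smallest $\sigma\in\cT_0$ such that
$\nu$ has no intervention in $(\sigma,T)$. For $\mu\in\cA_f$, the control
$\nu\circ\mu$ consists of the $N(\nu)$ non-void interventions of $\nu$,
followed by those of $\mu$ with each time $\tau$ replaced by
$\tau\vee\sigma_\nu$.
\end{Def}
The stopping times in question are closed under countable infima, so
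$\sigma_\nu$ exists. Since $N(\nu)$ is $\cF_{\sigma_\nu}$-measurable,
$\nu\circ\mu\in\cA_f$. Note that
\begin{equation}\label{sigma}
\sigma_\emptyset=0,\qquad
\tau\vee\sigma_{\nu\circ(\tau,\xi)}=\tau\vee\sigma_\nu .
\end{equation}

\begin{Ass}\label{A1}
(i) The maps $a$ and $b$, from $[0,T]\times\Omega\times\mathcal D$ to $\R^n$
and $\R^{n\times d}$, are progressively measurable, and
$\kappa=\sup_t(|a(t,0)|+|b(t,0)|)$ is square integrable. For a constant $K$,
all $\phi,\psi\in\mathcal D$ and all $t\le T$,
\begin{gather}
|a(t,\phi)-a(t,\psi)|+|b(t,\phi)-b(t,\psi)|\le K\|\phi-\psi\|_t,\label{lip}\\
\int_0^t|a(s,\phi)-a(s,\psi)|\,ds\le K\int_0^t|\phi_s-\psi_s|\,ds,\label{lipa}\\
\int_0^t|b(s,\phi)-b(s,\psi)|^2ds\le K\int_0^t|\phi_s-\psi_s|^2ds.\label{lipb}
\end{gather}
(ii) The map $\Gamma:\R^n\times U\to\R^n$ is Lipschitz, and
$|\Gamma(x,u)|\le K\vee|x|$.
\end{Ass}

By \eqref{lip} and Picard iteration, an adapted c\`adl\`ag path given up to a
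stopping time, with square integrable supremum, has a unique continuation
solving \eqref{sde}, again with square integrable supremum
\cite[Chapter V]{Pr}. Let $X^\emptyset$ be the solution started at $x_0$. On
$\{\tau_j<T\}$, let $X^{[\nu]_j}$ agree with $X^{[\nu]_{j-1}}$ before $\tau_j$,
equal $\Gamma(X^{[\nu]_{j-1}}_{\tau_j},\xi_j)$ at $\tau_j$, and solve
\eqref{sde} afterwards. On $\{\tau_j=T\}$ nothing is changed. The state $X^\nu$
is the limit of these processes, so $X^\nu=X^{[\nu]_j}$ on $[0,\tau_{j+1})$.

By uniqueness, applied one intervention at a time, two controls give the same
state on the event where they coincide. For $\nu\in\cA_f$ the state is
continuous on $[\sigma_\nu,T]$, and $X^{\nu\circ\mu}=X^\nu$ before the first
intervention of $\mu$. Put
\[
F^\nu_t=\int_0^tf(s,X^\nu_s)\,ds,\qquad
J(\nu)=\E\Big[F^\nu_T-\sum_{i\ge1}
\ell(X^{[\nu]_{i-1}}_{\tau_i},\xi_i,\tau_i)\chi_{\{\tau_i<T\}}\Big].
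\]

\begin{Ass}\label{A2}
The Borel function $f:[0,T]\times\R^n\to\R$ is Lipschitz in $x$, uniformly in
$t$, and $f(\cdot,0)$ is bounded. The function
$\ell:\R^n\times U\times[0,T]\to\R$ is Lipschitz, and $\ell\ge c$ for a
constant $c>0$.
\end{Ass}

Assumptions \ref{A1} and \ref{A2} are in force from now on.

\begin{Pro}\label{prob}
Find $\nu^*\in\cA$ with $J(\nu^*)=\sup_{\nu\in\cA}J(\nu)$.
\end{Pro}

\begin{Rem}
The estimates in \cite{JP} use linear growth of the coefficients with a
deterministic constant (Remark 1 there), that is, a bounded $\kappa$. As in
the recursion of \cite{JP}, we evaluate the cost at the state to which the
impulse is applied. A cost on the resulting state is also covered, since
$\ell(\Gamma(x,u),u,t)$ satisfies Assumptions \ref{A2}.
\end{Rem}

Besides basic stochastic calculus we use three standard facts.
\begin{itemize}
\item[(F1)] Every $\{\cF_t\}$-martingale has a continuous version
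\cite[Chapter IV]{Pr}.
\item[(F2)] If a family of random variables is closed under pairwise maxima,
its essential supremum is the limit of an increasing sequence of members
\cite[Proposition VI-1-1]{Ne}. Hence, if one member is integrable, conditional
expectation commutes with the essential supremum.
\item[(F3)] If $h:\Omega\times U\to\R$ is
$\cF_\tau\otimes\mathcal B(U)$-measurable and upper semi-continuous in $u$,
then some $\cF_\tau$-measurable $\xi$ attains $\max_{u\in U}h(u)$
\cite[Corollary 14.34 and Theorem 14.37]{RW}.
\end{itemize}
A \emph{field} is a real function of $(\omega,t,u)$ that is measurable for the
product of the progressive $\sigma$-algebra and $\mathcal B(U)$.

\section{Mean square stability of the state in connection to impulses}
We first bound the state uniformly over all controls, and then show that it
changes little when finitely many interventions are moved a little.

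\begin{Lem}\label{mom}
$\sup_{\nu\in\cA}\E[\sup_{t<T}|X^\nu_t|^2]<\infty$.
\end{Lem}
\begin{proof}
By Fatou's lemma it suffices to bound $X=X^{[\nu]_k}$ uniformly in $\nu$ and
$k$. Write $a_s=a(s,X)$, $b_s=b(s,X)$ and
\[
M_t=\int_0^t(2X_s\cdot a_s+|b_s|^2)\,ds+2\int_0^tX_s\cdot b_s\,dB_s .
\]
Then
\[
|X_t|^2\le (K\vee|x_0|)^2+M_t-\min_{s\le t}M_s .
\]
Indeed, this holds at the start. It persists between interventions, where
$|X|^2-M$ is constant by It\^o's formula. It survives each intervention by
Assumptions \ref{A1}(ii), as the right side is at least $K^2$. Since
$|a_s|+|b_s|\le\kappa+K\|X\|_s$, the Burkholder--Davis--Gundy and Young
inequalities give
\[
\E\|X\|_t^2\le C+2\E\|M\|_t
\le C+\tfrac12\E\|X\|_t^2+C\int_0^t\E\|X\|_s^2\,ds .
\]
All terms are finite, and Gr\"onwall's lemma applies.
\end{proof}

It follows that
\begin{equation}\label{L}
L:=\sup_{\nu\in\cA}\Big\|\int_0^T|f(t,X^\nu_t)|\,dt\Big\|_{L^2}<\infty .
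\end{equation}
Thus $J(\nu)\le L-c\,\E N(\nu)$, and $J=-\infty$ on $\cA\setminus\cA_f$.

\begin{Thm}\label{stab}
Let $\nu\in\cA_f$ and $0<\delta\le1$. Let $\mu=(\tau_i,\xi_i)_{i\le k}$ and
$\mu'=(\tau'_i,\xi'_i)_{i\le k}$ belong to $\cA_f(\sigma_\nu)$ and be
$\delta$-close term by term. Put $X=X^{\nu\circ\mu}$ and
$\zeta_i=X^{\nu\circ[\mu]_{i-1}}_{\tau_i}$, and define $X'$ and $\zeta'_i$ from
$\mu'$ in the same way. Then
\[
\E\int_0^T|X_t-X'_t|^2dt+\sum_{i=1}^k
\E\big[|\zeta_i-\zeta'_i|^2\chi_{\{\tau_i\vee\tau'_i<T\}}\big]\le C_k\delta .
\]
\end{Thm}
\begin{proof}
We split the state into a continuous part and a piecewise constant part. Put
$\tau_0=\sigma_\nu$, $\tau_{k+1}=T$ and
\begin{gather*}
Z_t=\int_0^ta(s,X)\,ds+\int_0^tb(s,X)\,dB_s,\\
H_0=X^\nu_{\tau_0}-Z_{\tau_0},\qquad
H_i=\Gamma(Z_{\tau_i}+H_{i-1},\xi_i)-Z_{\tau_i}.
\end{gather*}
Then $X=Z+H_i$ on $[\tau_i,\tau_{i+1})$, and $\zeta_i=Z_{\tau_i}+H_{i-1}$ on
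$\{\tau_i<T\}$. Define $Z'$ and $H'_i$ likewise. Since $X=X'$ before
$\sigma_\nu$, we have $H_0=H'_0$. Let
\[
D_t=\|Z-Z'\|_t,\quad w=\delta+\sum_{i=1}^k|Z_{\tau_i}-Z_{\tau'_i}|,\quad
e(t)=\E\int_0^t|X_s-X'_s|^2ds .
\]
It\^o's isometry and Lemma \ref{mom} give $\E w^2\le C_k\delta$. Doob's
inequality, \eqref{lipa} and \eqref{lipb} give $\E D_t^2\le Ce(t)$.

If $t\ge\tau_i\vee\tau'_i$, then
$|Z_{\tau_j}-Z'_{\tau'_j}|+|\xi_j-\xi'_j|\le D_t+w$ for $1\le j\le i$. As
$\Gamma$ is Lipschitz, induction yields
\begin{equation}\label{H}
|H_i-H'_i|\le C_k(D_t+w).
\end{equation}
At a time $t\in[\sigma_\nu,T)$ outside the intervals
$[\tau_i\wedge\tau'_i,\tau_i\vee\tau'_i)$, both controls have intervened equally
often, so $|X_t-X'_t|\le C_k(D_t+w)$. These intervals have total length at most
$k\delta$, and on them $|X_t-X'_t|\le\|X\|_T+\|X'\|_T$. Therefore
\[
e(t)\le C_k\delta+C_k\int_0^te(s)\,ds,
\]
and $e(T)\le C_k\delta$ by Gr\"onwall's lemma. Finally, \eqref{H} gives
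$|\zeta_i-\zeta'_i|\le C_k(D_T+w)$ on $\{\tau_i\vee\tau'_i<T\}$.
\end{proof}

\section{Verification theorem}
Suppose that the history $\nu\in\cA_f$ is continued by
$\mu=(\tau_i,\xi_i)_{i\ge1}\in\cA_f(\sigma_\nu)$. The total reward, not counting
the costs of $\nu$, is
\begin{equation}\label{R}
R^\nu(\mu)=F^{\nu\circ\mu}_T-\sum_{i\ge1}\ell_i,\qquad
\ell_i=\ell(X^{\nu\circ[\mu]_{i-1}}_{\tau_i},\xi_i,\tau_i)\chi_{\{\tau_i<T\}} .
\end{equation}
The corresponding value at $\theta\in\cT_0$ is
\begin{equation}\label{V}
V^\nu(\theta)=\esssup_{\mu\in\cA_f(\theta\vee\sigma_\nu)}
\E[R^\nu(\mu)\mid\cF_\theta].
\end{equation}
In particular $V^\emptyset(0)=\sup_{\cA_f}J=\sup_{\cA}J$. In this section we
show that a verification family must represent $V$ and that it produces an
optimal control.

\begin{Def}\label{vf}
Let $\{Y^\nu\}_{\nu\in\cA_f}$ be continuous adapted processes. Suppose that for
each $\nu$ the expression $Y_s^{\nu\circ(s,u)}$ is given by a field $y^\nu$, in
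the sense that
\begin{equation}\label{cons}
y^\nu(\tau,\xi)=Y_\tau^{\nu\circ(\tau,\xi)}
\end{equation}
for all $(\tau,\xi)\in\cI_{\sigma_\nu}$. Put
\[
h^\nu(s,u)=y^\nu(s,u)-\ell(X^\nu_s,u,s),\qquad O^\nu_s=\sup_{u\in U}h^\nu(s,u).
\]
We call $\{Y^\nu\}$ a verification family if the following hold.
\begin{itemize}
\item[(i)] For all $\nu$ and all $s\in[0,T]$,
\[
Y^\nu_s=\esssup_{\tau\in\cT_{s\vee\sigma_\nu}}
\E\Big[\int_s^\tau f(t,X^\nu_t)\,dt+O^\nu_\tau\chi_{\{\tau<T\}}
\Bigm|\cF_s\Big].
\]
\item[(ii)] Each $O^\nu$ is adapted, and continuous on $[\sigma_\nu,T]$.
\item[(iii)] Each $h^\nu(\tau,\cdot)$, $\tau\in\cT_{\sigma_\nu}$, is upper
semi-continuous.
\item[(iv)] The set $\{Y^\nu_\theta:\nu\in\cA_f,\ \theta\in\cT_0\}$ is uniformly
integrable.
\end{itemize}
\end{Def}

Remark \ref{reading} compares this with the wording in \cite{JP}. Given such a
family, write
\[
\hat Y^\nu_t=F^\nu_t+Y^\nu_t,\qquad S^\nu_t=F^\nu_t+O^\nu_t\chi_{\{t<T\}} .
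\]
The next lemma is a standard fact of optimal stopping. We include a proof
because $S^\nu$ jumps at $T$.

\begin{Lem}\label{stop}
For a verification family, each $\hat Y^\nu$ is a supermartingale. If
$\theta\in\cT_{\sigma_\nu}$ and $\tau\in\cT_\theta$, then
$\hat Y^\nu_\theta\ge\E[S^\nu_\tau\mid\cF_\theta]$, with equality for
$\tau^*=\inf\{s\ge\theta:Y^\nu_s=O^\nu_s\}\wedge T$.
\end{Lem}
\begin{proof}
We drop the superscript. Each $S_\tau$ is integrable by (F3), \eqref{cons} and
(iv). By (i), (F2) and continuity, $\hat Y$ is a supermartingale, $Y_T=0$, and
$\hat Y\ge S$ on $[\sigma_\nu,T]$. Optional sampling gives the inequality.

If $\theta'\in\cT_\theta$ takes finitely many values, then (i) and (F2), used on
each set $\{\theta'=s\}$, give
$\E\hat Y_{\theta'}\le\sup_{\tau\in\cT_\theta}\E S_\tau$. Letting
$\theta'\downarrow\theta$, we find $\rho_n\in\cT_\theta$ with
$\E S_{\rho_n}\to\E\hat Y_\theta$. Since
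\[
\E S_{\rho_n}\le\E\hat Y_{\rho_n}\le\E\hat Y_{\rho_n\wedge\tau^*}
\le\E\hat Y_\theta,
\]
we have $(\hat Y-S)_{\rho_n}\to0$ in $L^1$, and almost surely along a
subsequence. On $[\theta,\tau^*)$ the process $\hat Y-S$ is continuous and
strictly positive, so $\rho_n\wedge\tau^*\to\tau^*$ along this subsequence. By
(iv), $\E\hat Y_{\tau^*}=\E\hat Y_\theta$. As $\hat Y_{\tau^*}=S_{\tau^*}$, the
equality follows.
\end{proof}

\begin{Thm}\label{ver}
Every verification family satisfies $Y^\nu_s=V^\nu(s)-F^\nu_s$. Hence there is
at most one, up to indistinguishability, and
$Y^\emptyset_0=\sup_{\nu\in\cA}J(\nu)$. Set $\tau^*_0=0$, $\nu_0=\emptyset$ and,
for $j\ge1$,
\begin{equation}\label{opt}
\begin{gathered}
\tau^*_j=\inf\{s\ge\tau^*_{j-1}:Y^{\nu_{j-1}}_s=O^{\nu_{j-1}}_s\}\wedge T,\\
\xi^*_j\in\argmax_{u\in U}h^{\nu_{j-1}}(\tau^*_j,u),\qquad
\nu_j=\nu_{j-1}\circ(\tau^*_j,\xi^*_j),
\end{gathered}
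\end{equation}
where $\xi^*_j$ is any $\cF_{\tau^*_j}$-measurable selection. Then
$(\tau^*_j,\xi^*_j)_{j\ge1}$ belongs to $\cA_f$ and solves Problem \ref{prob}.
\end{Thm}
\begin{proof}
Fix $\nu\in\cA_f$ and $s\in[0,T]$, and put $\theta=s\vee\sigma_\nu$. Let
$\mu=(\tau_j,\xi_j)_{j\ge1}$ be a sequence of interventions with
$\theta=\tau_0\le\tau_1\le\dots$, and write $\nu_j=\nu\circ[\mu]_j$. One such
sequence, $\mu^*$, is obtained by starting \eqref{opt} from $\theta$ and $\nu$;
the selections exist by (F3).

With $\ell_j$ as in \eqref{R}, the rule \eqref{cons} and $Y^{\nu_j}_T=0$ give
$\hat Y^{\nu_j}_{\tau_j}-\ell_j\le S^{\nu_{j-1}}_{\tau_j}$, with equality for
$\mu^*$. Applying Lemma \ref{stop} $j$ times, we obtain
\begin{equation}\label{iter}
\hat Y^\nu_\theta\ge
\E\Big[\hat Y^{\nu_j}_{\tau_j}-\sum_{i=1}^j\ell_i\Bigm|\cF_\theta\Big],
\quad\text{with equality for }\mu^*.
\end{equation}
The variables $\hat Y^{\nu_j}_{\tau_j}$ are uniformly integrable by (iv) and
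\eqref{L}. The equality therefore bounds $c\,\E[N(\mu^*)\wedge j]$ uniformly in
$j$, so $\mu^*\in\cA_f(\theta)$.

For any $\mu\in\cA_f(\theta)$ we have
$\hat Y^{\nu_j}_{\tau_j}=F_T^{\nu\circ\mu}$ once $j>N(\mu)$. Let $j\to\infty$ in
\eqref{iter}, using monotone convergence for the costs. This gives
$\hat Y^\nu_\theta\ge\E[R^\nu(\mu)\mid\cF_\theta]$, with equality for $\mu^*$. By
(i) and Lemma \ref{stop}, $\hat Y^\nu_s=\E[\hat Y^\nu_\theta\mid\cF_s]$. Hence
\[
\hat Y^\nu_s=V^\nu(s)=\E[R^\nu(\mu^*)\mid\cF_s].
\]
The case $\nu=\emptyset$, $s=0$ gives the remaining claims.
\end{proof}

\begin{Rem}\label{reading}
Definition \ref{vf} is Definition 4.1 of \cite{JP}, with the factor
$\chi_{\{\tau<T\}}$ from Theorem 5.1 there and with two clarifications.

(a) The rule \eqref{cons} and a bound such as (iv) are used tacitly in
\cite{JP}. The rule and a stronger bound are part of the definitions in
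\cite{P2,P3}. Without (iv), Theorem \ref{ver} is false. Take $T=1$, $f=0$ and
$\ell=1$, and let
\[
Y^\nu_s=\E\Big[\Big(N(\nu)+2-\frac1{1-(s\vee\sigma_\nu)}\Big)^+\Bigm|\cF_s\Big]
\]
if $N(\nu)$ is bounded (with $1/0=\infty$), and $Y^\nu=0$ otherwise. All other
conditions hold, yet $Y^\emptyset_0=1$ and $\sup J=0$.

(b) In (i) and (ii), new interventions are considered from $\sigma_\nu$ on,
which is the only range that \eqref{opt} uses. Also, the supermartingale is
$\hat Y^\nu$ rather than $Y^\nu$. One cannot ask for more. Take $T=2$, $a=b=0$,
$x_0=0$, $U=[0,1]$, $\Gamma(x,u)=u$, $f=-3x$, $\ell=1+|x|$ and $\nu=(1,1)$. The
value after a further impulse $u$ is at most $0$, with equality for $u=0$. So
$O^\nu_s=-1-\chi_{\{s\ge1\}}$ jumps at $\sigma_\nu=1$. Moreover
$Y^\nu_1=-2<Y^\nu_2$, while admitting $\tau<1$ in (i) would force
$Y^\nu_s\ge-1$ for $s<1$ and so destroy continuity.
\end{Rem}

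\section{Existence of a verification family}
It remains to show that the variables $V^\nu(\theta)$ fit together into
continuous processes and fields.

\begin{Thm}\label{ex}
Under Assumptions \ref{A1} and \ref{A2} there is a verification family, and so
Problem \ref{prob} has a solution. The variables $Y^\nu_\theta$ are bounded in
$L^2$. The fields $y^\nu$ can be chosen continuous on all of $[0,T]\times U$,
with \eqref{cons} valid for every $(\tau,\xi)\in\cI_0$.
\end{Thm}

We need two lemmas. The first makes no reference to the control problem.

\begin{Lem}\label{agg}
For each $\alpha=(\tau,\xi)\in\cI_0$, let $G(\alpha)$ be an integrable
$\cF_\tau$-measurable random variable. Suppose that
\begin{itemize}
\item[(a)] $G(\alpha)=G(\alpha')$ on $\{\alpha=\alpha'\}$, for all
$\alpha,\alpha'\in\cI_0$;
\item[(b)] $\varepsilon(\delta):=\sup\{|\E G(\alpha)-\E G(\alpha')|:
\alpha,\alpha'\text{ are $\delta$-close}\}\to0$ as $\delta\downarrow0$.
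\end{itemize}
Then there is a field $g$, continuous on $[0,T]\times U$, such that
$g(\alpha)=G(\alpha)$ for every $\alpha\in\cI_0$.
\end{Lem}
\begin{proof}
\emph{Interpolation.} Fix $\delta>0$. Say that $(t',u')$ is \emph{reachable}
from $(t,u)$ if $t\le t'\le t+\delta$ and $|u-u'|\le\delta$. The point
$((t+\delta/2)\wedge T,u)$ is reachable from a whole neighbourhood of $(t,u)$ in
$[0,T]\times U$. By compactness there are points $z_1,\dots,z_r$ and a
continuous partition of unity $p_1,\dots,p_r$ on $[0,T]\times U$ such that $z_j$
is reachable from every point where $p_j>0$. By (F1),
\[
g_\delta(t,u)=\sum_{j=1}^rp_j(t,u)M^j_t,\qquad M^j_t=\E[G(z_j)\mid\cF_t],
\]
is a continuous field.

\emph{The error at an intervention.} Fix $\alpha=(\tau,\xi)\in\cI_0$. Compare
the numbers $G(\alpha)$ and $M^j_\tau$, for those $j$ with $p_j(\alpha)>0$. Put
$\beta=\alpha$ if $G(\alpha)$ is largest, and otherwise $\beta=z_j$ for the first
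maximising $j$. This choice is $\cF_\tau$-measurable and the time of $\beta$ is
at least $\tau$. Thus $\beta$ is an intervention, and it is $\delta$-close to
$\alpha$. By (a) and optional sampling,
\[
\E[G(\beta)\mid\cF_\tau]=G(\alpha)\vee\max_{j:\,p_j(\alpha)>0}M^j_\tau
\ge G(\alpha)\vee g_\delta(\alpha).
\]
Hence
$\E(g_\delta(\alpha)-G(\alpha))^+\le\E G(\beta)-\E G(\alpha)\le\varepsilon(\delta)$.
The same argument applies to $-G$, so
\begin{equation}\label{err}
\E|g_\delta(\alpha)-G(\alpha)|\le2\varepsilon(\delta)
\qquad\text{for all }\alpha\in\cI_0 .
\end{equation}

\emph{Uniform convergence.} Choose $\delta_n$ with
$\varepsilon(\delta_n)\le4^{-n}$, and put $d_n=|g_{\delta_{n+1}}-g_{\delta_n}|$.
Let $\tau$ be the first time at which $\max_ud_n(t,u)\ge2^{-n}$, or $T$ if there
is none. By (F3), choose an $\cF_\tau$-measurable $\xi$ maximising
$d_n(\tau,\cdot)$. Then \eqref{err} gives
\[
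\mathbb P\Big(\max_{[0,T]\times U}d_n\ge2^{-n}\Big)
\le2^n\,\E d_n(\tau,\xi)\le4\cdot2^{-n}.
\]
By the Borel--Cantelli lemma, $g_{\delta_n}$ almost surely converges uniformly
to a continuous field $g$. By \eqref{err}, $g(\alpha)=G(\alpha)$.
\end{proof}

We apply this to the value \eqref{V}. Two controls in
$\cA_f(\theta\vee\sigma_\nu)$ can be pasted along any event of $\cF_\theta$, so
the family in \eqref{V} is closed under pairwise maxima. Its members have
positive parts of $L^2$-norm at most $L$, and the member with $\mu=\emptyset$
has $L^2$-norm at most $L$. By (F2), $\|V^\nu(\theta)\|_{L^2}\le2L$ and
\begin{equation}\label{tower}
\E[V^\nu(\theta)\mid\mathcal G]=\esssup_{\mu\in\cA_f(\theta\vee\sigma_\nu)}
\E[R^\nu(\mu)\mid\mathcal G]
\end{equation}
for every $\sigma$-algebra $\mathcal G\subset\cF_\theta$.

\begin{Lem}\label{mean}
Let $\nu\in\cA_f$. As functions of $\alpha=(\tau,\xi)\in\cI_0$, both
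$V^{\nu\circ\alpha}(\tau)$ and $V^\nu(\tau)$ satisfy the hypotheses of Lemma
\ref{agg}.
\end{Lem}
\begin{proof}
Let $G(\alpha)=V^{\nu\circ\alpha}(\tau)$ and $\alpha'=(\tau',\xi')$. By
\eqref{sigma}, the supremum defining $G(\alpha)$ runs over
$\mu\in\cA_f(\tau\vee\sigma_\nu)$.

(a) The event $A=\{\alpha=\alpha'\}$ lies in $\cF_\tau\cap\cF_{\tau'}$, and on it
conditioning on $\cF_\tau$ and on $\cF_{\tau'}$ agree. Given $\mu$, let $\mu'$
equal $\mu$ on $A$ and be void elsewhere. Then
$\mu'\in\cA_f(\tau'\vee\sigma_\nu)$, and
$R^{\nu\circ\alpha}(\mu)=R^{\nu\circ\alpha'}(\mu')$ on $A$. So
$G(\alpha)\le G(\alpha')$ on $A$, and symmetry gives equality.

(b) Let $\alpha$ and $\alpha'$ be $\delta$-close, with $\delta\le1$. By
\eqref{tower},
\[
\E G(\alpha)=\sup_{\mu\in\cA_f(\tau\vee\sigma_\nu)}\E R^{\nu\circ\alpha}(\mu).
\]
This is unchanged when $\tau$ is replaced by $\tau\vee\sigma_\nu$, so we may
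assume $\tau,\tau'\ge\sigma_\nu$. A control $\mu=(\tau_i,\xi_i)_{i\ge1}$ earns at
most $L-c\,\E N(\mu)$ in mean, and $\emptyset$ earns at least $-L$. We may
therefore restrict the supremum to controls with $\E N(\mu)\le2L/c$.

Truncating such a control after $k$ terms does not raise the costs, and it
changes the state only on $\{N(\mu)>k\}$. By the Cauchy--Schwarz and Markov
inequalities,
\begin{equation}\label{trunc}
\E R^{\nu\circ\alpha}(\mu)-\E R^{\nu\circ\alpha}([\mu]_k)
\le2L\,\mathbb P(N(\mu)>k)^{1/2}\le Ck^{-1/2}.
\end{equation}
Next, postpone $[\mu]_k$ to $\mu'=(\tau_i\vee\tau',\xi_i)_{i\le k}\in\cA_f(\tau')$.
Since $\tau_i\le\tau_i\vee\tau'\le\tau_i+\delta$, Theorem \ref{stab} applies to
the lists $(\alpha,[\mu]_k)$ and $(\alpha',\mu')$ of length $k+1$. An
intervention that is postponed to $T$ loses its cost, which is in favour of
$\mu'$. The Lipschitz property of $f$ and $\ell$ thus gives
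\[
\E R^{\nu\circ\alpha}([\mu]_k)\le\E R^{\nu\circ\alpha'}(\mu')+C_k\delta^{1/2}
\le\E G(\alpha')+C_k\delta^{1/2}.
\]
Taking the supremum over $\mu$ and using symmetry, we get
$\varepsilon(\delta)\le Ck^{-1/2}+C_k\delta^{1/2}$. Let $\delta\downarrow0$ and
then $k\to\infty$.

For $V^\nu(\tau)$ the proof is the same, with $\nu$ in place of both
$\nu\circ\alpha$ and $\nu\circ\alpha'$, and with Theorem \ref{stab} applied to
$[\mu]_k$ and $\mu'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ex}]
For each $\nu\in\cA_f$, Lemmas \ref{agg} and \ref{mean} provide, after
subtraction of $F^\nu$, a continuous adapted process $Y^\nu$ and a continuous
field $y^\nu$ such that
\[
Y^\nu_\tau=V^\nu(\tau)-F^\nu_\tau,\qquad
y^\nu(\alpha)=V^{\nu\circ\alpha}(\tau)-F^\nu_\tau
\]
for all $\alpha=(\tau,\xi)\in\cI_0$. Since $F^{\nu\circ\alpha}_\tau=F^\nu_\tau$, the
rule \eqref{cons} holds on $\cI_0$. The field $h^\nu$ is continuous in $u$, and
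jointly continuous on $[\sigma_\nu,T]\times U$. As $U$ is compact, this gives
(ii) and (iii). The bound $\|Y^\nu_\theta\|_{L^2}\le3L$ gives (iv).

To prove (i), split off the first intervention. A control in
$\cA_f(s\vee\sigma_\nu)$ is the same thing as an intervention
$\alpha=(\tau,\xi)\in\cI_{s\vee\sigma_\nu}$ followed by some $\mu\in\cA_f(\tau)$,
and its reward $R^\nu$ equals
$R^{\nu\circ\alpha}(\mu)-\ell(X^\nu_\tau,\xi,\tau)\chi_{\{\tau<T\}}$. Taking the
supremum over $\mu$ first, and using \eqref{tower} and $Y^{\nu\circ\alpha}_T=0$,
we find
\begin{align*}
V^\nu(s)&=\esssup_{\alpha\in\cI_{s\vee\sigma_\nu}}
\E\big[V^{\nu\circ\alpha}(\tau)-\ell(X^\nu_\tau,\xi,\tau)\chi_{\{\tau<T\}}
\bigm|\cF_s\big]\\
&=\esssup_{\alpha\in\cI_{s\vee\sigma_\nu}}
\E\big[F^\nu_\tau+h^\nu(\tau,\xi)\chi_{\{\tau<T\}}\bigm|\cF_s\big].
\end{align*}
For each $\tau$ we have $h^\nu(\tau,\xi)\le O^\nu_\tau$, with equality for some
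$\xi$ by (F3). Subtracting $F^\nu_s$ gives (i).
\end{proof}

\section{Application to SDDEs and the Markovian case}
The application to delay equations in \cite{JP} follows at once. Fix a delay
$\Delta\ge0$ and a bounded Borel function $\eta:[-\Delta,0]\to\R^n$ with
$\eta(0)=x_0$. Let the state equal $\eta$ on $[-\Delta,0)$ and, between
interventions, satisfy
\[
dX_t=\tilde a(t,X_t,X_{t-\Delta})\,dt+\tilde b(t,X_t,X_{t-\Delta})\,dB_t .
\]
The choice $\Delta=0$ is the Markovian case.

\begin{Cor}
Suppose that $\tilde a$ and $\tilde b$ are Borel, bounded at $(t,0,0)$, and
Lipschitz in the last two variables uniformly in $t$. Let $\Gamma$, $f$ and
$\ell$ be as in Assumptions \ref{A1}(ii) and \ref{A2}. Then there is a unique
verification family, and \eqref{opt} defines an optimal control.
\end{Cor}
\begin{proof}
Extend each path by $\eta$ on $[-\Delta,0)$, put
$a(t,\phi)=\tilde a(t,\phi_t,\phi_{t-\Delta})$, and define $b$ likewise. Then
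$\kappa$ is bounded and \eqref{lip} holds. Conditions \eqref{lipa} and
\eqref{lipb} follow from
\[
\int_0^t|\phi_{s-\Delta}-\psi_{s-\Delta}|^p\,ds\le\int_0^t|\phi_s-\psi_s|^p\,ds,
\qquad p=1,2 .
\]
Now apply Theorems \ref{ver} and \ref{ex}.
\end{proof}

\end{document}
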